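# The Price of Learning Two Centers: Query Complexity of Stationarity in Quantized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The QuPeD framework trains a quantized model by alternating between its $d$ weights and its $m$ quantization centers. Each center is shared by many weights, so the smoothness constant $L_c$ of the centers can exceed the constant $L_x$ of the weights by a factor of order $d$. With initial gap $\Delta$, alternating steps find an $\epsilon$-stationary point in $O(L_c\Delta/\epsilon^2)$ queries. We determine how far this can be improved for $m\le2$ when queries return values and gradients. For block-smooth objectives in high dimension, with $L_c/L_x$ and $L_x\Delta/\epsilon^2$ large, the deterministic complexity is $\Theta(L_x\log(L_c/L_x)\Delta/\epsilon^2)$ for $m=1$ and $\Theta(\sqrt{L_xL_c}\,\Delta/\epsilon^2)$ for $m=2$. Randomization saves at most a constant factor in the first case and a factor of order $\log^3(L_c/L_x)$ in the second. We also prove these bounds for QuPeD's own sigmoid quantizer and $\ell_1$ penalty, provided $d/\log d\gtrsim\epsilon^{-2}$, the penalty weight is at most a small multiple of $1/d$, and the output may not be worse than the initial point. In that setting, deterministic one-bit training with two learned centers takes $\Theta(\sqrt d/\epsilon^2)$ queries, whereas $O(1/\epsilon^2)$ suffice with fixed centers.

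## 1 Introduction

Quantized training looks for a model whose weights take only a few values, called centers. Ozkara, Singh, Data and Diggavi [12] learn the weights $x\in\mathbb R^d$ and the centers $c\in\mathbb R^m$ together, by minimizing

$$F(x,c)=f(x)+f(\widetilde Q_c(x))+\lambda R(x,c).\tag{1}$$

Here $f$ is the training loss, $\widetilde Q_c$ is a smooth surrogate for rounding, and $R$ measures the distance from the weights to the centers. Alternating proximal steps on (1) are the local engine of their federated method QuPeD.

Theorem 1 of [12] gives the rate $O(L_{\max}^2\Delta/(L_{\min}T))$ for squared partial gradients, where $L_{\max}$ and $L_{\min}$ are the larger and smaller inverse step size. In $T$, this is the same rate as for fixed centers. The cost of learning the centers lies in the constant. Moving one center moves a constant fraction of the quantized weights, so $L_{\max}$ grows at least linearly in $d$.

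One might expect this cost to be avoidable. One-bit quantization has only two centers, and two-dimensional problems admit methods much faster than gradient descent. Perhaps, then, the centers add only one low-dimensional solve to the cost of training the weights. We show that in the worst case a fresh solve is needed for every step of progress in the weights, so the two costs multiply.

**Contributions.** Write $M=L_x\Delta/\epsilon^2$ and $K=L_c/L_x$.

- We give a deterministic method that uses $O(M\log K)$ queries for $m=1$ and $O(M\sqrt K)$ for $m=2$, when $M,K\ge2$. It needs only smoothness in each block separately, and allows any known continuous penalty $R\ge0$ (Theorem 1).
- Our main result is that both bounds are optimal among all deterministic algorithms, once $M$ and $K$ are large and $d\gtrsim M\log(MK)$. For randomized algorithms the first is optimal, and the second is optimal up to $\log^3K$ (Theorem 2).
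- We realize the lower bounds in (1) with the quantizer and penalty of [12], even if $f$ can be queried anywhere. Suppose $d/\log d\gtrsim\epsilon^{-2}$, $\lambda d$ is small, and the output may not be worse than the initial point. Then the deterministic complexity is $\Theta(\epsilon^{-2}\log d)$ for symmetric centers $\pm\omega$ and $\Theta(\epsilon^{-2}\sqrt d)$ for two free centers (Theorem 3).

| Deterministic complexity | Lower bound implied by [5, 6, 9] | Alternating steps | This paper |
|---|---|---|---|
| $m=1$ | $\Omega(M+\log K)$ | $O(MK)$ | $\Theta(M\log K)$ |
| $m=2$ | $\Omega(M+\sqrt{MK})$ | $O(MK)$ | $\Theta(M\sqrt K)$ |

For instance, when $m=2$ and $K=M$, the earlier bounds are $M$ and $M^2$, and the answer is $M^{3/2}$.

**Related work.** Our problem connects three lines of research.

*Two-block optimization:* The analysis in [12] builds on proximal alternating minimization [3] and on ProxQuant [2], which keeps the centers fixed. For strongly convex problems, Kovalev, Gasnikov and Malinovsky [10] show that the costs of two blocks can be separated, so that they add. Gladin et al. [7] exploit a low-dimensional block in convex problems. We know of no earlier lower bound that couples a stiff low-dimensional block with a high-dimensional nonconvex one.

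*Stationary points in low dimension:* For a single $L$-smooth block, the deterministic complexity is $\Theta(\log(L\Delta/\epsilon^2))$ on the line [6] and $\Theta(\sqrt{L\Delta}/\epsilon)$ in the plane [9]. Gradient descent is optimal up to logarithms among deterministic methods from dimension four [11], and optimal among randomized methods from dimension seven [15]. Our center update adapts the parallel trap of Bubeck and Mikulincer [4] and Hollender and Zampetakis [9] to a nonsmooth penalty. A trapping-or-descent scheme for higher-order smoothness appears in [16]. Our planar instances use Vavasis's idea of a hidden valley [13]. Randomizing the valley with an unpredictable walk is due to [4], and our multiscale walk follows Häggström and Mossel [8].

*Chain constructions:* Carmon et al. [5] prove the bound $\Omega(L\Delta/\epsilon^2)$ with a chain of hidden directions. Later work makes each link expensive through oracle noise [1] or zeroth-order estimation in a high-dimensional workspace [14]. Hiding a sign vector in a separate block for each link also appears in finite-sum lower bounds; see [17, Appendix D]. In our chain the oracle is exact, and every link poses a new problem on the same one or two variables.

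**Paper organization:** Section 2 sets up the problem. Section 3 presents the algorithm, and Section 4 states the lower bounds. Sections 5–7 prove the three theorems, with two supporting claims proved in the appendix.

## 2 Problem Formulation

We first describe a general two-block problem and then its one-bit instance.

### 2.1 The Two-Block Problem

Let $F=h+\lambda R$ on $\mathbb R^d\times\mathcal C$, where $\mathcal C\subseteq\mathbb R^m$ is closed and convex. In (1), $h(x,c)=f(x)+f(\widetilde Q_c(x))$.

**Assumptions.**

**A.1** *(Initial gap):* The given starting point satisfies $F(x^0,c^0)-\inf F\le\Delta$.

**A.2** *(Block smoothness):* $h$ is continuously differentiable, $\nabla_xh(\cdot,c)$ is $L_x$-Lipschitz, and $\nabla_ch(x,\cdot)$ is $L_c$-Lipschitz on $\mathcal C$, with $L_c\ge L_x>0$.

**A.3** *(Known penalty):* $R$ is continuous and nonnegative, and $\lambda\ge0$.

An algorithm knows $R$, $\mathcal C$ and all the parameters. A query returns $h$ and $\nabla h$ at one point, and other computation is free. A randomized algorithm must succeed with probability at least $1/2$ on every instance within its query budget.

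**Stationarity.** A proximal step from $(x,c)$ is a point

$$x^+\in\arg\min_z\big\{\langle\nabla_xh(x,c),z-x\rangle+L_x\|z-x\|^2+\lambda R(z,c)\big\}.\tag{2}$$

The slope of a function $\phi$ at $c$ is $\limsup(\phi(c)-\phi(c'))_+/\|c-c'\|$ as $c'\to c$ in $\mathcal C$. We call $(x,c)$ *$\epsilon$-stationary* if $2L_x\|x^+-x\|\le\epsilon$ for some $x^+$, and $F(x,\cdot)$ has slope at most $\epsilon$ at $c$. For $\lambda=0$ and $c$ in the interior of $\mathcal C$, this says that both partial gradients have norm at most $\epsilon$.

The alternating method of [12] meets this criterion in $O(1+L_c\Delta/\epsilon^2)$ iterations. With step sizes $1/(2L_x)$ and $1/(2L_c)$, an iteration lowers $F$ by at least $\frac{L_x}2\|x^{t+1}-x^t\|^2+\frac{L_c}2\|c^{t+1}-c^t\|^2$. It also leaves a slope of at most $3L_c\|c^{t+1}-c^t\|$ in the centers. We use this sharpened form of their guarantee as the baseline.

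### 2.2 One-Bit Quantization

For two centers, the quantizer of [12] applies the following map to each weight:

$$Q(s;c)=c_1+(c_2-c_1)\,\sigma\Big(P\big(s-\tfrac{c_1+c_2}2\big)\Big).$$

Here $\sigma$ is the logistic function and $P>0$ is the sharpness. The penalty is $R(x,c)=\frac12\sum_i\min_j|x_i-c_j|$. As in [12], the centers are sorted and bounded. We consider two versions:

- *Free centers* ($m=2$): $-1\le c_1\le c_2\le1$.
- *Symmetric centers* ($m=1$): $c=(-\omega,\omega)$, where the variable is $\omega\in[0,1]$.

## 3 Training with Trapped Centers

We keep the proximal step on the weights and replace the gradient step on the centers by a search in a small box.

> **Algorithm 1.** Start from $(x,c)=(x^0,c^0)$ and repeat the following round.
> 1. Set $c\leftarrow\mathrm{Trap}(F(x,\cdot),c)$. If Trap reports descent, begin a new round.
> 2. Compute $x^+$ by (2). If $2L_x\|x^+-x\|\le\epsilon$, output $(x,c)$. Otherwise set $x\leftarrow x^+$.
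>
> **Procedure Trap$(\phi,p_0)$.** Put $s_j=(2/3)^j\epsilon/L_x$, $\epsilon_j=(3/4)^j\epsilon/8$, $\tau=\epsilon^2/(32L_x)$ and $\Phi_j=\phi+\sum_{i\le j}\epsilon_i\|\cdot-p_i\|$. All searches are restricted to $\mathcal C$, and empty ones are skipped.
> 1. Let $\mathcal B_0$ be the cube of side $s_0$ centered at $p_0$. Minimize $\phi$ on $\partial\mathcal B_0$ to within $\tau$. If the point found has value at most $\phi(p_0)-\tau$, return it and report descent.
> 2. For $j=0,1,\dots$, while $s_j>\epsilon/(8L_c)$:
>    - Cut $\mathcal B_j$ into thirds along each axis, and minimize $\Phi_j$ on the $2m$ cuts to within $\epsilon_{j+1}s_j/7$.
>    - Let $p_{j+1}$ be whichever of the result and $p_j$ has the smaller value of $\Phi_j$.
>    - Along each axis, delete the outer third farther from $p_{j+1}$. This gives $\mathcal B_{j+1}$.
> 3. For the final index $j$, replace $\psi=h(x,\cdot)$ inside $\Phi_j$ by $\psi(p_j)+\langle\nabla\psi(p_j),\cdot-p_j\rangle+\frac{L_c}2\|\cdot-p_j\|^2$. Return a minimizer over $\mathcal B_j$.

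**Description of the algorithm.** The first box is sized so that escaping from it gains about as much as one step on the weights. If there is no escape, the box shrinks while retaining a point that is lower than its whole boundary. The distance terms in $\Phi_j$ absorb the errors of the searches.

**Convergence result.**

**Theorem 1.** *Let $m\in\{1,2\}$ and assume A.1–A.3. Within $1+32M$ rounds, Algorithm 1 outputs an $\epsilon$-stationary point with $F\le F(x^0,c^0)$. A round uses at most two gradients. It uses $O(\log 2K)$ function values if $m=1$, and $O(\sqrt K)$ if $m=2$.*

**Remark 1** (Function values). The method needs only $O(1+M)$ backward passes, as with fixed centers. Its forward passes cannot be dispensed with. On $\mathcal C=\mathbb R$, deterministic methods that see only gradients need $\Omega(MK)$ queries, by [6, Theorem 4] applied to a function of $c$ alone.

## 4 Lower Bounds for Learning the Centers

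We first show that Theorem 1 cannot be improved under A.1–A.3.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds whenever $M,K\ge C$ and $d\ge CM\log(MK)$. Take $\lambda=0$ and $\mathcal C=\mathbb R^m$. To find an $\epsilon$-stationary point of every function satisfying A.1–A.2:*

1. *for $m=1$, every deterministic or randomized algorithm needs $\Omega(M\log K)$ queries;*
2. *for $m=2$, every deterministic algorithm needs $\Omega(M\sqrt K)$ queries;*
3. *for $m=2$, every randomized algorithm needs $\Omega(M\sqrt K/\log^3K)$ queries.*

Objective (1) has more structure than A.2 records, since the quantizer is known and only $f$ is hidden. The next theorem lets the algorithm use that structure.

**Theorem 3.** *Fix $P,L,G,\Delta>0$. There is a constant $C$, depending only on these, such that the following holds for*

$$\epsilon\le1/C,\qquad d/\log d\ge C/\epsilon^2,\qquad 0\le\lambda\le1/(Cd).$$

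*Consider (1) with the quantizer and penalty of Section 2.2, over all losses and starting points such that $\nabla f$ is $L$-Lipschitz, $\|\nabla f\|\le G$, and A.1 holds. A query returns $f$ and $\nabla f$ at any point of $\mathbb R^d$. The task is to output an $\epsilon$-stationary point with $F\le F(x^0,c^0)$, where $L_x$ is the dimension-free constant of Section 7.1. Then, with constants depending only on $P,L,G,\Delta$:*

1. *for symmetric centers, the deterministic and randomized complexities are $\Theta(\epsilon^{-2}\log d)$;*
2. *for free centers, the deterministic complexity is $\Theta(\epsilon^{-2}\sqrt d)$, and the randomized complexity is $\Omega(\epsilon^{-2}\sqrt d/\log^3d)$.*

**Remark 2** (Number of centers). On $\mathbb R^m$, a single $L_c$-smooth block requires $\widetilde\Omega(MK)$ deterministic queries for fixed $m\ge4$ [11, Theorem 4]. It requires $\Omega(MK)$ randomized queries for $m\ge7$ [15, Corollary 8]. In the unconstrained two-block problem, the deterministic overhead of the centers is therefore $\log K$ for $m=1$, $\sqrt K$ for $m=2$, and $K$ up to powers of $\log(MK)$ for $m\ge4$. We leave $m=3$ open.

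**Remark 3** (Scope). Like [12], we measure both blocks in the Euclidean norm with the same tolerance. The overhead would disappear if the centers were allowed the tolerance $\epsilon\sqrt K$. In Theorem 3, the condition $F\le F(x^0,c^0)$ is met by every descent method, and $\lambda\asymp1/d$ is the scale at which the penalty is comparable to the loss. The federated objective of [12] reduces to (1) for one client without distillation, so it contains our instances. We make no claim about communication.

## 5 Proof of Theorem 1

We show that Trap returns either a lower point or a point of small slope. We then count rounds and queries.

### 5.1 Bound on the Slope

**Claim 1.** *If Trap does not report descent, then for every $j$ we have $p_j\in\mathcal B_j\cap\mathcal C$, $\Phi_j(p_j)\le\phi(p_0)$, and $\Phi_j>\Phi_j(p_j)$ on $\partial\mathcal B_j\cap\mathcal C$.*

*Proof.* Step 1 gives $\phi>\phi(p_0)-2\tau$ on $\partial\mathcal B_0\cap\mathcal C$. There the distance term is at least $\epsilon_0s_0/2=2\tau$, which proves the case $j=0$.

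For the inductive step, $\Phi_{j+1}(p_{j+1})=\Phi_j(p_{j+1})\le\Phi_j(p_j)$ and $\Phi_{j+1}\ge\Phi_j$. So the strict inequality persists on the old faces. A new face lies on a cut at distance at least $s_j/6$ from $p_{j+1}$. On it,

$$\Phi_{j+1}\ge\Phi_j(p_{j+1})-\epsilon_{j+1}s_j/7+\epsilon_{j+1}s_j/6>\Phi_{j+1}(p_{j+1}).\qquad\square$$

The function minimized in step 3 is $\Phi_j+W$, where $W\ge0$ and $W(p_j)=0$. On $\mathcal B_j\cap\mathcal C$ we have $\|\nabla W\|\le2L_c\operatorname{diam}\mathcal B_j\le\epsilon/2$. The minimizer $c'$ satisfies

$$\phi(c')\le\Phi_j(c')\le\Phi_j(p_j)\le\phi(p_0).$$

By Claim 1, $c'\notin\partial\mathcal B_j$, so $c'$ is a local minimizer of $\Phi_j+W$ on $\mathcal C$. Since $\sum_i\epsilon_i\le\epsilon/2$, this function differs from $\phi$ by an $\epsilon$-Lipschitz function near $c'$. Hence $\phi$ has slope at most $\epsilon$ at $c'$, and any output of Algorithm 1 is $\epsilon$-stationary.

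### 5.2 Sufficient Decrease

A report of descent lowers $F$ by at least $\epsilon^2/(32L_x)$. Otherwise Trap does not increase $F$. Comparing $x^+$ with $x$ in (2) and using A.2 gives

$$F(x^+,c)\le F(x,c)-\tfrac{L_x}2\|x^+-x\|^2.$$

If the algorithm does not stop, this decrease exceeds $\epsilon^2/(8L_x)$. By A.1, at most $32M$ rounds precede the last one.

### 5.3 Overall Bound

To search a segment of length at most $s$ to within $e$, interpolate $\psi$ linearly between nodes at spacing at most $2\sqrt{e/L_c}$. The interpolation error is at most $e/2$, and all other terms are known. Minimizing the resulting model therefore achieves accuracy $e$ with $O(1+s\sqrt{L_c/e})$ values.

Trap makes $O(\log2K)$ iterations. For $m=1$, each cut is a single point. For $m=2$, step 1 costs $O(\sqrt K)$ and iteration $j$ costs $O(1+(8/9)^{j/2}\sqrt K)$, for a total of $O(\sqrt K)$. Gradients are used only in step 3 and in (2). $\blacksquare$

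## 6 Proof of Theorem 2

The proof has three parts. We first construct low-dimensional functions, called mazes, on which a negative value is hard to find. We then chain $N$ mazes so that a negative value of one reveals the direction in the weights that leads to the next. Finally we show that the costs of the $N$ mazes add up.

Throughout, $n$ is a sufficiently large integer and $C$ denotes absolute constants. Fix two $C^\infty$ functions:

- a step $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$;
- an even bump $\theta$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$, with $\theta'<0$ on $(\frac14,1)$.

### 6.1 Mazes

For $a\in\mathbb R^m$, put $\rho=\sqrt{1+\|a\|^2}$ and $B(a)=\rho/n+\rho^2/n^2$. A *maze* is a smooth function $g:\mathbb R^m\to\mathbb R$ with two properties:

- **(M1)** $g-B$ and its first two derivatives are bounded by an absolute constant.
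- **(M2)** $\|\nabla g(a)\|\ge1/(5n)$ whenever $g(a)>-1$.

A *family* of mazes is *$q$-hard* if, for every deterministic algorithm, it has a member on which the first $q$ queries all have $g\ge0$. A *distribution* on mazes is *$q$-hard* if this event has probability at least $9/10$ for every deterministic algorithm.

**Claim 2.** *For $m=1$ there is a $q$-hard distribution with $q=\Theta(\log n)$. For $m=2$ there is a $q$-hard family with $q=\Theta(n)$, and a $q$-hard distribution with $q=\Theta(n/\log^3n)$.*

The proof is in Appendix A.1. Such orders of hardness are known, up to logarithms, for finding stationary points [4, 6, 9, 13]. We need the additional gap between the level $0$, which is hard to cross, and the level $-1$, above which nothing is stationary. The gap leaves room to switch on a gradient in the weights smoothly.

### 6.2 The Chain

Let $u=(u_1,\dots,u_N)\in(\mathbb R^b)^N$. Given mazes $g_k$ and vectors $v_k\in\{\pm b^{-1/2}\}^b$, set

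$$t_k=\langle v_k,u_k\rangle\,\theta\big(\|u_k\|/(4r_0)\big),$$

with a constant $r_0\ge1$ chosen below. Thus $t_k=\langle v_k,u_k\rangle$ for $\|u_k\|\le r_0$. The first two derivatives of $t_k$ are bounded independently of $r_0$ and $b$.

Let $\alpha(t)=\chi(t-2)$. Fix smooth nondecreasing functions $\beta_0,\beta_1\ge0$ as follows. The derivative $\beta_0'$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. The function $\beta_1$ vanishes on $(-\infty,1]$, has derivative $1$ on $[2,3]$, and is constant on $[4,\infty)$. Define

$$E_k=g_k(a)-B(a)-\chi(-g_k(a))\,\beta_0(t_k),$$

$$S_{N+1}=0,\qquad S_k=(1-\alpha(t_k))E_k+\alpha(t_k)S_{k+1},$$

$$H(u,a)=\underbrace{B(a)+S_1-A\sum_{k=1}^N\beta_1(t_k)}_{\bar H(t,a)}+\frac{\|u\|^2}{12}.$$

As $t_k$ moves from $2$ to $3$, maze $k$ is replaced by maze $k+1$.

By (M1), $|E_k|\le C_1$ for an absolute constant $C_1$, and hence $|S_k|\le C_1$. Put $A=4C_1+1$. With $w_k=\prod_{j<k}\alpha(t_j)$,

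$$\partial_{t_k}\bar H=w_k\Big[\alpha'(t_k)(S_{k+1}-E_k)-(1-\alpha(t_k))\chi(-g_k)\beta_0'(t_k)\Big]-A\beta_1'(t_k).\tag{3}$$

This is bounded, so $\|\nabla_{u_k}H\|\ge\|u_k\|/6-C_2$ with $C_2$ independent of $r_0$. Put $r_0=6(C_2+1)$.

**Claim 3.** *There is an absolute constant $C_H$ such that $\|\nabla^2H\|\le C_H$ and*

$$H(u,a)-H(0,0)\ge\|u\|^2/12+\|a\|^2/n^2-C_HN.$$

The Hessian bound does not grow with $N$, although all the mazes act on the same variable. The proof is in Appendix A.2.

### 6.3 Bound on the Gradient

**Claim 4.** *If $t_N<3$, then $\max\{\|\nabla_uH\|,\,n\|\nabla_aH\|\}\ge1/5$.*

*Proof.* Let $k$ be the first index with $t_k<3$, so that $w_k=1$. If $\|u_k\|\ge r_0$, then $\|\nabla_{u_k}H\|\ge1$. Otherwise $\langle v_k,\nabla_{u_k}H\rangle=\partial_{t_k}\bar H+t_k/6$. By (3), this quantity is

- at most $4C_1-A+\frac12=-\frac12$ if $2\le t_k<3$;
- at most $-\frac13$ if $t_k\le-2$;
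- at most $-1+\frac13$ if $|t_k|<2$ and $g_k(a)\le-1$.

In the remaining case, $|t_k|<2$ and $g_k(a)>-1$. Then $S_1=E_k$ as functions of $a$, so

$$\nabla_aH=\big(1+\chi'(-g_k)\beta_0(t_k)\big)\nabla g_k.$$

The scalar factor is at least $1$, and (M2) applies. $\square$

### 6.4 Overall Bound

**Lemma 1.** *Let $b\ge32r_0^2\log(20N^2q)$. Given a $q$-hard family, every deterministic algorithm has an instance $H$ on which its first $\lfloor Nq/2\rfloor$ queries satisfy $|t_N|<1$. Given a $q$-hard distribution, the same holds for every randomized algorithm with probability at least $7/10$.*

*Proof.* For a fixed point $u$ and a uniformly random $v_k$, Hoeffding's inequality gives

$$\Pr(|t_k|\ge1)\le2e^{-b/(32r_0^2)}\le1/(10N^2q).\tag{4}$$

Obtain $H_k$ from $H$ by replacing $S_k$ with $g_k-B$ and deleting the terms $\beta_1(t_j)$ for $j\ge k$. It depends only on $g_1,\dots,g_k$ and $v_1,\dots,v_{k-1}$. If all of these except $g_k$ are known, a query to $H_k$ can be answered with one query to $g_k$.

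Call a point *$k$-safe* if $g_k(a)\ge0$ and $|t_j|<1$ for all $j\ge k$. Near such a point, $H-H_k=-w_k\chi(-g_k)\beta_0(t_k)$. Since $\chi$ and $\chi'$ vanish on $(-\infty,0]$, the functions $H$ and $H_k$ have the same value and gradient at every $k$-safe point.

*Deterministic algorithms.* In stage $k=1,\dots,N$, answer the next $q$ queries using $H_k$. With the earlier choices fixed, this stage is a deterministic algorithm querying $g_k$. Choose $g_k$ so that all its queries have $g_k\ge0$. Then use (4) to choose $v_k$ with $|t_k|<1$ at all $kq$ queries made so far. At the end, every query of stage $k$ is $k$-safe. The simulated run is therefore the true run on $H$.

*Randomized algorithms.* Fix the seed, and draw all $g_k$ and $v_k$ independently. Stage $k$ answers using $H_k$ and ends after $q$ answers. It ends early if a query with $g_k(a)<0$ arrives, and that query is passed unanswered to the next stage.

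The state at the start of stage $k$ is independent of $g_k$, so the stage ends early with probability at most $1/10$. By Markov's inequality, the $N$ stages answer at least $Nq/2$ queries with probability at least $4/5$.

The queries answered in stages $1,\dots,j$ are independent of $v_j$. By (4) and a union bound, with probability at least $9/10$ every query answered in a stage $k$ is $k$-safe. The simulation then agrees with the true run. Averaging over the seed yields one instance with the stated probability. $\square$

To finish, take $n=\lfloor\sqrt K\rfloor$, $\delta=6C_H\epsilon/L_x$ and $N=\lfloor M/(36C_H^2)\rfloor$. Take the smallest $b$ allowed by Lemma 1, so that $Nb\le d$. Ignoring the unused coordinates of $x$, set

$$h(x,c)=\frac{L_x\delta^2}{C_H}\,H(x/\delta,\,nc/\delta),\qquad(x^0,c^0)=(0,0).$$

Claim 3 gives A.1 and A.2. Moreover, $\nabla_xh=6\epsilon\nabla_uH$ and $\nabla_ch=6\epsilon n\nabla_aH$. By Claim 4, no point with $t_N<3$ is $\epsilon$-stationary. Counting the output as one more query, Lemma 1 shows that $\Omega(Nq)$ queries are necessary. Claim 2 supplies the three values of $q$. $\blacksquare$

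## 7 Proof of Theorem 3

The upper bounds follow from the block constants of (1). For the lower bounds, we place $H$ in the quantized term and use the term $f(x)$ to keep the weights near their initial values. Below, $C_P$ denotes constants depending only on $P$.

### 7.1 Lipschitz Relations

The first two derivatives of $Q$ are bounded by $C_P$ for all $s$ and all admissible centers. Put $y=\widetilde Q_c(x)$.

The Jacobian $\mathsf D=\partial y/\partial x$ is diagonal, so its operator norm and its Lipschitz constant in $x$ are at most $C_P$. For $\mathsf J=\partial y/\partial c$, the norm and the Lipschitz constant in $c$ are at most $C_P\sqrt d$. The partial gradients of $f(y)$ are $\mathsf D\nabla f(y)$ and $\mathsf J^\top\nabla f(y)$. Hence A.2 holds with

$$L_x=C_P(L+G),\qquad L_c=dL_x.$$

A query to $h$ costs two queries to $f$, so Theorem 1 gives both upper bounds.

### 7.2 The Loss

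We treat free centers first. Choose $\Lambda\ge5$, depending only on $P$, so that for all admissible $c$ and all $s\ge\Lambda-1$,

$$|Q(s;c)-c_2|\le\tfrac1{100},\qquad\|\nabla_cQ(s;c)-(0,1)\|\le\tfrac1{100},\tag{5}$$

and so that the same holds with $c_1$ and $(1,0)$ for $s\le1-\Lambda$.

Start from $c^0=(-\frac12,\frac12)$. Let $x^0$ take each of the values $-\Lambda,-\frac14,\frac14,\Lambda$ on $\lfloor d/4\rfloor$ or $\lceil d/4\rceil$ coordinates, and put $y^0=\widetilde Q_{c^0}(x^0)$.

We use three parameters: a small $\kappa>0$ depending only on $P$, a small $\nu>0$ depending only on $L,G,\Delta$, and $\delta=\Theta(\epsilon)$. Put $N=\lfloor\kappa/(C_H\delta^2)\rfloor$ and $n=\lfloor\sqrt d/2\rfloor$. Take $b=O(\log d)$ as in Lemma 1.

Choose sets $I_-$ and $I_+$ of $n^2$ coordinates on which $x^0$ equals $-\Lambda$ and $\Lambda$, respectively, and fix one index $*\in I_+$. Choose $Nb$ disjoint pairs $(i_k,i_k')$ on which $x^0=\frac14$. The assumption on $d$ makes this possible. Define

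$$(Uy)_k=\frac{y_{i_k}-y_{i'_k}}{\sqrt2},\qquad Vy=\frac1n\Big(\sum_{i\in I_-}y_i,\ \sum_{i\in I_+}y_i\Big).$$

Together, the rows of $U$ and $V$ are orthonormal, and $Ux^0=Uy^0=0$. Let $Z$ be the orthogonal projection onto $\ker U$. Let $\mathrm{sat}$ be a fixed smooth nondecreasing function that equals the identity on $(-\infty,1]$ and equals $2$ on $[3,\infty)$. Set

$$\widehat H(y)=\delta^2\Big[H\big(Uy/\delta,\ V(y-y^0)/\delta\big)-H(0,0)\Big],$$

$$f(y)=\nu\Big[\mathrm{sat}\big(\|Z(y-x^0)\|^2\big)+(1-\alpha(y_*))\,\mathrm{sat}\big(\widehat H(y)\big)\Big].$$

By Claim 3, $\widehat H$ is $C_H$-smooth and

$$\widehat H(y)\ge\|Uy\|^2/12+\|V(y-y^0)\|^2/n^2-\kappa.\tag{6}$$

In particular, $\|\nabla\widehat H\|^2\le2C_H(3+\kappa)$ wherever $\widehat H\le3$. So $f/\nu$ and its first two derivatives are bounded by absolute constants. The assumption on $\lambda$ gives $\lambda R(x^0,c^0)\le\lambda d\Lambda\le\nu\kappa$ and $\lambda\le\epsilon$. For small $\nu$, the instance therefore meets the bounds $L$, $G$ and $\Delta$.

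### 7.3 Bound on the Gradient

Let $(x,c)$ be a valid output and put $y=\widetilde Q_c(x)$.

**Locating the output.** Every quantized vector has $|y_*|\le1$, so $f=\nu(2+\mathrm{sat}(\widehat H))$ near it. Also $f(x^0)=0$ and $\widehat H(y^0)=0$. Thus $F(x,c)\le F(x^0,c^0)$ implies

$$\mathrm{sat}(\|Z(x-x^0)\|^2)+(1-\alpha(x_*))\,\mathrm{sat}(\widehat H(x))+\mathrm{sat}(\widehat H(y))\le\kappa.$$

The first term is nonnegative and each of the others is at least $-\kappa$. Together with (6), this gives

$$\|Z(x-x^0)\|^2\le3\kappa,\qquad\widehat H(y)\le2\kappa,\qquad\|Uy\|^2\le36\kappa,\qquad\|V(y-y^0)\|^2/n^2\le3\kappa.$$

So each unpaired weight, and the midpoint of each pair, has moved by at most $\sqrt{3\kappa}$. In particular, $f=\nu\|Z(\cdot-x^0)\|^2$ near $x$. The entries of $Vy/n$ are the means of $y$ over $I_-$ and $I_+$. For small $\kappa$, (5) then yields

$$\|c-c^0\|_\infty\le\tfrac1{50}+\sqrt{3\kappa}\le\tfrac1{20}.$$

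For such $c$ and for $|s|\le2$, we have $\partial_sQ\ge\mu$ with $\mu=\mu(P)>0$. Writing $\zeta_k=(x_{i_k}-x_{i'_k})/2$, we get $|(Uy)_k|\ge\mu\min\{|\zeta_k|,1\}$. If $6\sqrt\kappa\le\mu/50$, it follows that $\|\zeta\|\le\frac1{50}$, and hence $\|x-x^0\|_\infty\le\frac1{20}$.

**The penalty.** On the set $\|x-x^0\|_\infty+\|c-c^0\|_\infty<\frac14$, no weight meets a center or the midpoint of the centers. Hence $R$ is affine there. Paired weights have equal partial derivatives, so $U\nabla_xR=0$. The numbers of assigned weights above and below each center differ by at most one, so $\|\nabla_cR\|\le1$.

For small $\epsilon$, the point $(x^+,c)$ also lies in this set. The optimality condition of (2) then gives $\|\nabla_xF(x,c)\|\le\epsilon$. Since $c$ is interior, $\|\nabla_cF(x,c)\|\le\epsilon$ as well.

**Transferring stationarity to $H$.** Evaluate the derivatives of $H$ at $(Uy/\delta,V(y-y^0)/\delta)$. Since $UZ=0$ and $U\mathsf DV^\top=0$,

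$$U\nabla_xF=\nu\delta\,(U\mathsf DU^\top)\nabla_uH,$$

$$\nabla_cF=\nu\delta\big[(U\mathsf J)^\top\nabla_uH+(V\mathsf J)^\top\nabla_aH\big]+\lambda\nabla_cR.$$

The matrix $U\mathsf DU^\top$ is diagonal with entries at least $\mu$. Row $k$ of $U\mathsf J$ has norm at most $C_P|\zeta_k|$, so $\|U\mathsf J\|\le C_P$. By (5), $\|V\mathsf J/n-I\|\le\frac12$. The first identity bounds $\nabla_uH$, and the second then bounds $\nabla_aH$:

$$\max\{\|\nabla_uH\|,\,n\|\nabla_aH\|\}\le\frac{C_P'\,\epsilon}{\nu\delta},$$

where $C_P'$ depends only on $P$. Choose $\delta=6C_P'\epsilon/\nu$. By Claim 4, a valid output determines a point with $t_N\ge3$.

### 7.4 Overall Bound

The starting point and the maps $U,V,Z$ do not depend on the hidden mazes or directions. One query to $H$ answers a query to $f$. Lemma 1 therefore gives the lower bound $\Omega(Nq)$, where $N=\Theta(\epsilon^{-2})$ and $q$ is given by Claim 2 with $n=\Theta(\sqrt d)$.

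For symmetric centers, start from $\omega=\frac12$, use the mazes with $m=1$, and keep only the row of $V$ belonging to $I_+$. By (5), we again have $|\omega-\frac12|\le\frac1{20}$ and $|V\mathsf J/n-1|\le\frac12$, where now $\mathsf J=\partial y/\partial\omega$. Also $|\partial_\omega R|\le1$. The remaining steps are identical. $\blacksquare$

## A Omitted Details in Proof of Theorem 2

### A.1 Proof of Claim 2

Note that $\nabla B=(1+2\rho/n)\,a/(n\rho)$. Fix a smooth depth function $D$ with $0\le D'\le8/n$ and $|D''|\le C$ such that

$$D=1\text{ on }(-\infty,-2],\qquad D'=8/n\text{ on }[-1,n],\qquad D'=0\text{ on }[n+1,\infty).$$

Then $1\le D\le10$, $D(n)\ge9$, and $D(s)\le2$ for $s\le n/8-2$.

**Mazes on the line.** Draw $j$ uniformly from the even integers in $[2,n/10]$. Set $g=2+B-\Xi$, where

$$\Xi(a)=8\theta(a-j)+(1-\theta(a-j))D(a)\mathbf 1_{a<j}.$$

This is smooth because $\theta=1$ near zero, and (M1) holds.

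For $a\ge j$ we have $g'\ge B'\ge1/(2n)$. For $a<j$ we have $\Xi'\ge(1-\theta(a-j))D'\ge0$. Thus $g'\le B'\le-1/(2n)$ for $a\le-1$. On $(-1,j)$ we have $B\le1$ and $B'\le2/n$. There, $g>-1$ forces $\theta(a-j)<\frac12$, and so $g'\le2/n-4/n$. This proves (M2).

Outside $(j-1,j+1)$, the answer to a query is that of $2+B-D$ on the left or of $2+B$ on the right, and $g\ge0$. Until it enters this interval, an algorithm therefore follows a binary tree that does not depend on $j$. The first $q$ levels contain fewer than $2^q$ points, each lying in at most one candidate interval. The probability of entering the interval is thus at most $2^q/\lfloor n/20\rfloor$. This is at most $1/10$ for a suitable $q=\Theta(\log n)$.

**Mazes in the plane.** Write $a=(s,a_2)$. Column $0$ is the half-plane $s\le2$, and column $j\ge1$ is the strip $4j-2<s\le4j+2$. Take heights $z_0=0,z_1,z_2,\dots$ with $|z_j-z_{j-1}|\le1$. Let $\gamma=0$ on column $0$, and on column $j$ let

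$$\gamma(s)=z_{j-1}+(z_j-z_{j-1})\,\chi\big((s-4j+2)/4\big).$$

Then $|\gamma'|\le\frac12$ and $|\gamma''|\le C$. With $y=a_2-\gamma(s)$, define

$$g(a)=2+B(a)-D(s)\theta(y).$$

Property (M1) is immediate. We check (M2). If $|y|\ge1$, then $\|a\|\ge1$ and $\nabla g=\nabla B$, which suffices. So let $|y|<1$.

Write $\partial_\gamma=\partial_1+\gamma'(s)\partial_2$, a derivative along a vector of length at most $9/8$. Then

$$\partial_\gamma g=\partial_\gamma B-D'\theta,\qquad\partial_2g=\partial_2B-D\theta'.$$

For $s\ge2$ we have $|a_2|\le s/2$ and $\rho^2\le3s^2/2$. Therefore

$$\partial_\gamma B\ge\frac{3s/4}{n\rho}\ge\frac1{2n}.\tag{7}$$

This settles $s\ge n+1$, where $D'=0$. For $s\le-1$ we have $\partial_1g\le\partial_1B\le-1/(\sqrt3\,n)$.

In the remaining range $\rho\le1.2n$, so $B<3$ and $|\partial_2B|,|\partial_\gamma B|\le4/n$. For large $n$, one of three cases holds.

1. *$|\theta'(y)|\ge5/n$.* Then $|\partial_2g|\ge1/n$.
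2. *$\theta(y)\ge\frac34$.* If $s\le n$, then $\partial_\gamma g\le4/n-6/n$. If $s>n$, then $g\le5-\frac{27}4<-1$.
3. *$\theta(y)\le\frac1{200}$,* so that $D'\theta\le1/(25n)$. If $s\ge2$, then (7) gives $\partial_\gamma g\ge0.46/n$. If $s<2$, then $y=a_2$ and $|a_2|>\frac14$. The terms $\partial_2B$ and $-D\theta'$ cannot have opposite signs, so
$$\|\nabla g\|\ge\|\nabla B\|-\frac1{25n}\ge\Big(\frac1{\sqrt{17}}-\frac1{25}\Big)\frac1n>\frac1{5n}.$$

This proves (M2).

Call a query in column $j\ge1$ a *hit* if $|a_2-z_j|\le2$, and a *miss* otherwise. A miss receives the answer of $2+B$. Answers in columns $0,\dots,p$ depend only on $z_0,\dots,z_p$. Finally, $g<0$ requires $|y|<1$ and $D(s)>2$, and hence a hit in a column $j>n/32-1\ge n/50$.

**Deterministic hardness.** We use integer heights and $q=\lfloor n/125\rfloor$. Let $k_j$ count the queries made so far in columns $1,\dots,j$. Let $p$ be the largest minimizer of $\Psi(j)=2j-5k_j$ over $j\ge0$. A new query either leaves $\Psi$ unchanged or lowers it by $5$ on a final segment, so $p$ never decreases. Since $\Psi(p)\le\Psi(0)=0$, we have $p\le5q/2\le n/50$.

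The adversary keeps $z_0,\dots,z_p$ fixed. It answers truthfully up to column $p$ and answers with $2+B$ beyond it.

We show that these answers always extend to a maze. Let $\mathcal Z_j$ be the set of heights reachable at column $j$ while making all queries in columns $p+1,\dots,j$ misses. One step enlarges a nonempty finite set of integers by at least two, and each query excludes at most five heights. By induction,

$$|\mathcal Z_j|\ge1+\Psi(j)-\Psi(p)\ge1.$$

Past the last queried column, the height can stay constant. So a consistent extension exists.

When a new query arrives, the adversary takes such an extension for the earlier queries, fixes it up to the new value of $p$, and answers. In the final maze, all hits lie in columns up to $n/50$. The family is therefore $q$-hard.

**Randomized hardness.** Let $J=2^{\ell-1}\in(n/100,n/50]$, and let $r$ range over the $\ell$ scales $1,2,4,\dots,J$. With independent $\xi_{r,i}$ uniform on $[-1,1]$, put

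$$z_j-z_{j-1}=\frac1\ell\sum_r\xi_{r,\lceil j/r\rceil}.$$

Fix a deterministic algorithm making $q=\lfloor J/(8000\ell^3)\rfloor$ queries. Its *frontier* is the largest column hit so far, initially $0$. A *jump* is a hit that raises the frontier from some $p_0\le J$ to $p_1$, and its *length* is $\min\{p_1-p_0,2J\}$. Finding a point with $g<0$ requires jumps of total length greater than $J$.

For a multiple $p\in[0,J]$ of $r$, let the window $\mathcal W_{p,r}$ consist of the columns in $[p+r,p+4r)$. For $r=J$, use $[p+r,\infty)$ instead. There are at most $2J/r$ windows at scale $r$, and each column lies in at most three of them.

Assign a jump of length in $[2r,4r)$ to $(p,r)$, where $p$ is the first multiple of $r$ with $p\ge p_0$. This jump lands in $\mathcal W_{p,r}$ and is the first hit beyond column $p$. So each window is assigned at most one jump. Call the jump *cheap* if it is among the first $r/(320\ell^2)$ queries in its window.

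To bound the chance of a cheap jump at $(p,r)$, condition on all variables except $\xi_{r,p/r+1}$. This fixes $z_0,\dots,z_p$. Each $z_j$ with $j\ge p+r$ remains uniform on an interval of length $2r/\ell$.

Consider the run that is answered truthfully up to column $p$ and with $2+B$ beyond it. Its queries are now fixed. They coincide with the true queries up to and including the first hit beyond $p$. Each of its queries in the window is a hit with probability at most $2\ell/r$. Hence a cheap jump at $(p,r)$ has probability at most $1/(160\ell)$.

The expected total length of cheap jumps is therefore at most

$$\sum_r\frac{2J}r\cdot4r\cdot\frac1{160\ell}=\frac J{20}.$$

By Markov's inequality, this total is below $J/2$ with probability at least $9/10$.

At scale $r$, at most $3q\cdot320\ell^2/r$ jumps are not cheap. These jumps, over all scales, together with the jumps of length one, have total length at most $3840\ell^3q+q<J/2$. The distribution is therefore $q$-hard. $\square$

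### A.2 Proof of Claim 3

The functions $S_1$ and $\beta_1$ are bounded, $H(0,0)\le C$, and $B\ge\|a\|^2/n^2$. This gives the lower bound on $H$.

The Hessians of $B$, of $\|u\|^2/12$ and of the block-separable sum $\sum_k\beta_1(t_k)$ are bounded. It remains to treat $S_1$.

Let dots denote derivatives along a unit direction, and let $\eta_k$ be the norm of its $u_k$-component, so that $\sum_k\eta_k^2\le1$. Where $g_k\le0$, property (M1) bounds $B$, and hence also $\nabla g_k$. It follows that $|E_k|,|\dot E_k|,|\ddot E_k|\le C$.

The function $1-\alpha$ is nonnegative with bounded second derivative, so $(\alpha')^2\le C(1-\alpha)$. Writing $\alpha_k=\alpha(t_k)$, we obtain

$$|\dot\alpha_k|\le C\sqrt{1-\alpha_k}\,\eta_k,\qquad|\ddot\alpha_k|\le C\eta_k^2.$$

Put $w_{kj}=\prod_{k\le i<j}\alpha_i\in[0,1]$. Telescoping, followed by Cauchy–Schwarz, gives

$$\sum_{j\ge k}w_{kj}(1-\alpha_j)\le1,\qquad\sum_{j\ge k}w_{kj}|\dot\alpha_j|\le C.\tag{8}$$

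Differentiating the recursion for $S_k$ and unrolling it yields

$$\dot S_k=\sum_{j\ge k}w_{kj}\big[\dot\alpha_j(S_{j+1}-E_j)+(1-\alpha_j)\dot E_j\big].$$

By (8), $|\dot S_k|\le C$ for every $k$. Differentiating the recursion twice gives

$$\ddot S_1=\sum_jw_{1j}\big[\ddot\alpha_j(S_{j+1}-E_j)+2\dot\alpha_j(\dot S_{j+1}-\dot E_j)+(1-\alpha_j)\ddot E_j\big].$$

The first terms sum to at most $C\sum_j\eta_j^2$ in absolute value, and (8) bounds the others. Thus $|\ddot S_1|\le C$, independently of $N$, $b$ and $n$. $\square$
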